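# Functional Scaling Laws with Feature Learning: Loss Dynamics and Learning Rate Schedules in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional scaling law (FSL) expresses the whole loss curve of stochastic gradient descent (SGD) through its learning rate schedule. Such laws fit neural network training, but they have been derived for models whose features never move. We prove an FSL for a network that must learn its features: a two-layer network with quadratic activation and arbitrary width, trained by plain one-pass SGD from small random initialization on a teacher with a power-law spectrum. The schedule may have any shape below a cap on its peak. With high probability, a single run follows the law up to constant factors, from above and below, at every step. Feature learning makes the signal-learning and noise-forgetting exponents coincide, so the hard regime of the kernel theory does not occur. As a consequence, the last iterate attains the minimax rate up to logarithmic factors, including at sample sizes where every kernel method has constant error. We also obtain the data-optimal and compute-optimal exponents of constant, cosine and warmup–stable–decay schedules. The proof rests on a one-parameter family of Lyapunov functions for matrix factorization and uses no eigengap.

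## 1 Introduction

The final loss of a large network is well described by a sum of power laws in model size and data size [1, 2]. Empirically, the whole loss curve is also predictable once the learning rate schedule (LRS) is known [3, 4]. Li, Chen, Huang, Wang and Wu [5] explained this in power-law kernel regression. For a diffusion model of SGD with constant label noise, their functional scaling law reads, in discrete notation,

$$
\text{excess risk at step }m\ \asymp\ M^{-s\beta}+(1+t_m)^{-s}+\sigma^2\sum_{k<m}(1+t_m-t_k)^{-(2-1/\beta)}\,\eta_k^2 .
$$

Here $M$ is the model size, $\eta_k$ is the learning rate and $t_m=\sum_{k<m}\eta_k$ is the *intrinsic time*. The exponents $s$ and $\beta$ describe the task and the kernel. They also showed that an ansatz of this form predicts the loss curves of language models. Two gaps separate the theory from that application.

- **Validity under feature learning.** The derivation uses a fixed Hessian, whose modes relax separately. A network that learns features starts near a saddle, passes many more, and creates its curvature as it trains. It is not clear that a convolution law should survive.
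- **Efficiency under feature learning.** With fixed features, one-pass SGD misses the minimax rate when $s<1-1/\beta$. With learned features, one would like to know which exponents arise and which schedules reach the statistical limit.

### 1.1 Contribution

We answer both questions for two-layer networks with quadratic activation, a standard model of feature learning [6, 7]. The inputs are $d$-dimensional and the teacher's $j$-th feature has strength of order $j^{-\beta}$, with $\beta>1/2$. The student has width $M$ and initialization scale $e^{-\ell}$, where typically $\ell\asymp\log d$. Theorem 4.1 shows that, with high probability and simultaneously for all steps $m$,

$$
\boxed{\ \mathcal E_m\ \asymp\ \underbrace{M^{-(2\beta-1)}}_{\text{approximation}}+\underbrace{\mathcal K(t_m/\ell)}_{\text{feature learning}}+\underbrace{\sigma^2d\sum_{k<m}\mathcal K(t_m-t_k)\,\eta_k^2}_{\text{noise accumulation}}\ }\tag{1}
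$$

where $\mathcal K(t)=(1+t)^{-s}$ and $s=2-1/\beta$.

The theorem concerns the discrete algorithm, with no projection, clipping, averaging or retraining phase. The width may be smaller or larger than $d$, and the number of learned features may be proportional to $d$. Over $n$ steps, it covers every schedule whose peak is at most $(dn)^{-1/2}$ up to logarithms. It has the following consequences.

- **One exponent governs learning and forgetting.** The pair $(s,\beta)$ always lies in the easy regime of [5].
- **SGD is nearly minimax optimal.** With suitable decay, the last iterate has risk $\widetilde O((d/n)^{1-1/(2\beta)})$ at every sufficiently large width. Kernel methods have constant risk when $n\ll d^2$.
- **Decay is needed exactly when $\beta>1$.** A schedule that ends like $(1-k/n)^p$ attains the optimal exponent if and only if $p\ge\beta-1$.

**Table 1.** Final risk with the peak rate tuned below the cap, up to logarithms. Here $\bar n=n/d$ and $\bar C=\bar nM$.

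| Schedule | Data-optimal | Compute-optimal |
|---|---|---|
| Constant, $\beta>1$ | $\bar n^{-\frac{2\beta-1}{3\beta-1}}$ | $\bar C^{-\frac{2\beta-1}{3\beta}}$ |
| Tail exponent $p<\beta-1$ | $\bar n^{-\frac{s(p+1)}{s(p+1)+1}}$ | $\bar C^{-\frac{s(p+1)}{2p+3}}$ |
| Tail exponent $p\ge\beta-1$ | $\bar n^{-\frac{2\beta-1}{2\beta}}$ (minimax) | $\bar C^{-\frac{2\beta-1}{2\beta+1}}$ |

### 1.2 Related Work

**Functional scaling laws.** The framework of [5] has been used to derive optimal schedules [8], to design batch-size schedules [9] and to analyze SignSGD [10]. Bordelon and Mori [11] study optimal schedules for random features. These theories concern fixed features. The integral computation behind Theorem 5.1 is that of [8]; what is new is that it applies to a nonconvex network.

**SGD scaling laws with feature learning.** The closest work is by Ben Arous, Erdogdu, Vural and Wu [6]. They study the same architecture under gradient flow and under constant-step SGD on the Stiefel manifold. For $\beta>1/2$ they obtain the first two terms of (1), in the limit $d\to\infty$ with the width and $t/\log d$ fixed. That limit determines the risk up to an additive $o(1)$, so it does not resolve the noise term or the statistical rate. They also treat $\beta<1/2$, which we do not.

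Ren, Nichani, Wu and Lee [12] treat activations of higher information exponent, for which the features decouple. Scaling laws for reparameterized linear models appear in [13, 14]. To our knowledge, (1) is the first two-sided law for general schedules in a nonlinear network that learns its features.

**Statistical limits.** The exponent $1-1/(2\beta)$ is known from nearly low-rank matrix estimation [15]. Defilippis et al. [7] derive it for regularized empirical risk minimization in quadratic networks, through a heuristic extension of state evolution. See [16] for the role of width and [17] for multi-index models. We show that one pass of unregularized SGD attains this exponent.

**Techniques.** The Riccati structure of the population dynamics is classical, and is used in [6, 18]. Incremental learning from small initialization was analyzed for matrix sensing in [19, 20]. Separating eigenvalues by two thresholds instead of an eigengap follows gap-free analyses of Oja's algorithm [21]. We have not seen the Lyapunov family of Lemma 4.2 elsewhere.

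### 1.3 Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The symbol $\preceq$ denotes the positive semidefinite order. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$ and on the constants in Assumptions 2.1 and 2.2. In Section 5 they may also depend on the shape of the schedule.

## 2 Power-Law Quadratic Networks

Let $x\sim\mathcal N(0,I_d)$ and $X=(xx^\top-I)/\sqrt2$. Then $\mathbb E[\langle X,A\rangle X]=A$ for every symmetric $A$. The labels are

$$y=\langle X,\Lambda\rangle+\xi .$$

The eigenvectors of the unknown matrix $\Lambda$ are the teacher's features.

**Assumption 2.1 (Power-law teacher).** For some $\beta>1/2$ and $N\le d$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Lambda$ satisfy $\mu_j\asymp j^{-\beta}$ for $j\le N$ and $\mu_j=0$ for $j>N$.

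**Assumption 2.2 (Noise).** For some $\sigma\in[0,1]$, we have $\mathbb E\xi=0$, $\mathbb E[\xi X]=0$, $\operatorname{Var}(\xi\mid x)\ge\sigma^2$, and $\|\xi\|_{L^p}\lesssim p\sigma$ for all $p\ge2$.

This covers independent Gaussian noise and noiseless labels. When $\sigma\asymp1$, it also allows a non-quadratic part of the target to be placed in $\xi$. An example is a centered ReLU teacher with orthonormal neurons, output weights $j^{-\beta}$ and Gaussian label noise.

The student has weights $W=[w_1,\dots,w_M]\in\mathbb R^{d\times M}$ and computes

$$f(x;W)=\frac1{\sqrt2}\sum_{i=1}^M\big((w_i^\top x)^2-|w_i|^2\big)=\langle X,WW^\top\rangle .$$

Its excess risk is $\mathbb E(f-y)^2-\mathbb E\xi^2=\|WW^\top-\Lambda\|_F^2$.

## 3 One-Pass SGD and Intrinsic Time

The entries of $W_0$ are independent $\mathcal N(0,e^{-\ell}/M)$ variables. Fix a deterministic schedule $\eta_0,\dots,\eta_{n-1}\ge0$. SGD on the loss $\frac14(f-y)^2$, with one fresh sample per step, is

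$$W_{k+1}=(I+\eta_kr_kX_k)W_k,\qquad r_k=y_k-f(x_k;W_k).\tag{2}$$

Write

$$S_k=W_kW_k^\top,\qquad \mathcal E_k=\|S_k-\Lambda\|_F^2,\qquad t_k=\sum_{i<k}\eta_i .$$

Given the past, $r_kX_k$ has mean $\Lambda-S_k$. In intrinsic time, the mean dynamics are therefore the Riccati flow $\dot S=\Lambda S+S\Lambda-2S^2$. This flow guides the proof, but we do not approximate (2) by a continuous process.

**Assumption 3.1.** For sufficiently large constants $C_0,d_0$ and a sufficiently small constant $c_0>0$, we have $d\ge d_0$ and:

1. $C_0\log(dn)\le\ell\le d^{1/11}$;
2. $\min\{M,(1+t_n/\ell)^{1/\beta}\}\le c_0N$;
3. $d\,(1+t_n)\max_k\eta_k\le\ell^{-3}$.

The first condition allows polynomially small initialization. The second says that training does not exhaust the teacher's power law. The third caps the peak learning rate. When $n\ge d\ell^3$, it holds for every schedule with $\max_k\eta_k\le\frac12(dn\ell^3)^{-1/2}$. No monotonicity or smoothness is required, so warmup, restarts and cycles are allowed.

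## 4 Intrinsic-Time Functional Scaling Law

Recall that $s=2-1/\beta$ and $\mathcal K(t)=(1+t)^{-s}$.

> **Theorem 4.1 (FSL with feature learning).** Under Assumptions 2.1, 2.2 and 3.1, with probability at least $1-e^{-\ell/2}-2e^{-M/32}$, the iterates (2) satisfy
> $$\mathcal E_m\ \asymp\ M^{-s\beta}+\mathcal K(t_m/\ell)+\sigma^2d\sum_{k<m}\mathcal K(t_m-t_k)\,\eta_k^2$$
> for all $0\le m\le n$. The implicit constants do not depend on $d,M,N,n,\ell,\sigma$ or the schedule.

### 4.1 The Underlying Scaling Behavior

Each term has a simple reading.

- **Approximation.** A width-$M$ network misses the energy $\sum_{j>M}\mu_j^2$.
- **Feature learning.** Feature $j$ needs intrinsic time about $\ell/\mu_j$ to emerge from the initialization. The features still missing at time $t$ have energy about $\mathcal K(t/\ell)$.
- **Noise accumulation.** A step tilts a learned feature in about $d$ directions, at a cost of $\sigma^2d\eta_k^2\mu_j^2$. The tilt relaxes at rate $\mu_j$, and $\sum_j\mu_j^2e^{-\mu_jt}\asymp\mathcal K(t)$.

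In a kernel model, the curvature of a mode and the target's energy in it are separate inputs. Here a learned feature of strength $\mu_j$ has energy $\mu_j^2$ and creates curvature $\mu_j$. This is why one function appears in both dynamical terms. Learning is slower than forgetting by the factor $\ell$, because only learning has to escape a saddle.

### 4.2 Key Proof Steps

For $h\ge0$ and $S\succeq0$, define

$$\Phi=S(I+hS)^{-1},\qquad\Lambda_h=\Lambda(I+h\Lambda)^{-1},\qquad D=\Phi-\Lambda_h,\qquad V_h(S)=\|D\|_F^2 .$$

Thus $V_0$ is the excess risk, and $V_h$ discounts errors that will be corrected within time $h$. For symmetric $E$, let $\dot V_h[E]$ be the derivative of $V_h((I+\theta E)S(I+\theta E))$ at $\theta=0$.

> **Lemma 4.2 (A family of Lyapunov functions).** For all $S,\Lambda\succeq0$ and $h\ge0$,
> $$\dot V_h[\Lambda-S]\le-4\operatorname{tr}(D^2\Phi),\qquad \partial_hV_h=-2\operatorname{tr}\big(D^2(\Phi+\Lambda_h)\big).$$

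*Proof.* Since $(I+hS)^{-1}=I-h\Phi$, the derivative of $\Phi$ along $E$ is

$$(I-h\Phi)E\Phi+\Phi E(I-h\Phi).\tag{3}$$

Put $Q=I+h\Lambda$, so that $Q\Lambda_h=\Lambda$. For $E=\Lambda-S$, expression (3) equals

$$\Lambda\Phi+\Phi\Lambda-2\Phi Q\Phi=-(\Lambda D+D\Lambda+2DQD).$$

Hence $\dot V_h[\Lambda-S]=-4\operatorname{tr}(\Lambda D^2)-4\operatorname{tr}(QD^3)$. Substitute $D^3=D\Phi D-D\Lambda_hD$ and work in an eigenbasis of $\Lambda$. With $\nu_j=\mu_j/(1+h\mu_j)$, this gives

$$\dot V_h[\Lambda-S]=-4\operatorname{tr}(QD\Phi D)-2h\sum_{i,j}D_{ij}^2(\mu_i-\mu_j)(\nu_i-\nu_j).$$

The sum is nonnegative and $Q\succeq I$, which proves the first claim. The second follows from $\partial_hD=-(\Phi^2-\Lambda_h^2)=-(\Phi D+D\Lambda_h)$. ∎

The lemma holds globally, and $S$ need not commute with $\Lambda$. To bound $\mathcal E_m$, we follow $V_h(S_k)$ while $h$ decreases to zero in proportion to the remaining time $t_m-t_k$. One step injects noise of order $\sigma^2d\eta_k^2\|\Lambda_h\|_F^2$ into $V_h$, and $\|\Lambda_h\|_F^2\lesssim\mathcal K(h)$. This produces the convolution.

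Three further steps are needed. Appendix A gives the complete proofs.

1. **Weak features stay unlearned** (Proposition A.5). This bounds the starting value of $V_h$. It also gives the lower bound by the first two terms of the law.
2. **Strong features are learned and retained** (Proposition A.6). We show that $\Lambda\preceq C(S_k+\tau I)$ for a small threshold $\tau$. The dissipation in Lemma 4.2 then pays for decreasing $h$.
3. **Noise is forgotten no faster than $\mathcal K$** (Section A.6). We track a weighted measure of how far the teacher's features lie outside the learned subspace.

## 5 Learning Rate Schedules and Scaling Efficiency

Consider schedules with a fixed tail exponent $p\ge0$:

$$\eta_k\asymp\eta\,(1-k/n)^p,\qquad 0\le k<n.\tag{4}$$

The constant schedule has $p=0$, and cosine decay to zero has $p=2$. Linear decay has $p=1$. So does a warmup–stable–decay schedule, with warmup omitted, that decays linearly over a fixed fraction of training. Put $T=\eta n$ and $q=\min\{\beta,p+1\}$. Proofs for this section are in Appendix B.

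### 5.1 Final-Step Scaling Laws

**Theorem 5.1.** For the schedule (4) with $T\ge2$, on the event of Theorem 4.1,

$$\mathcal E_n\asymp M^{-s\beta}+(1+T/\ell)^{-s}+\frac{\sigma^2d}{n}\,T^{1/q}(\log T)^{\mathbf 1\{\beta=p+1\}} .$$

From now on let $\sigma=1$, $N=d$ and $\ell=C_0\log(dn)$. Let $d^{1+\varepsilon}\le n\le d^{1+2\beta}$ for a fixed $\varepsilon>0$, with $d$ large. Write $\bar n=n/d$.

**Data-optimal scaling.** Up to logarithms, the best choice allowed by Assumption 3.1 is

$$T_{\rm opt}=\bar n^{\frac q{sq+1}},\qquad M\ge T_{\rm opt}^{1/\beta},\qquad\mathcal E_{\rm opt}=\bar n^{-\frac{sq}{sq+1}} .$$

**Compute-optimal scaling.** Training costs $\Theta(nMd)=\Theta(\bar Cd^2)$ operations, where $\bar C=\bar nM$. For budgets at which the optimal $n$ lies in the range above, up to logarithms,

$$M_{\rm opt}=\bar C^{\frac q{\beta(2q+1)}},\qquad\bar n_{\rm opt}=\bar C^{\frac{sq+1}{2q+1}},\qquad\mathcal E_{\rm opt}=\bar C^{-\frac{sq}{2q+1}} .$$

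These formulas give Table 1. When $q=\beta$, the optimal allocation is $n\approx dM^{2\beta}$, so the number of samples grows faster than the number $dM$ of parameters.

### 5.2 Minimax Optimality

**Corollary 5.2.** Let $p>\beta-1$ and $\eta=c\,(dn\ell^3)^{-1/2}$ for a small constant $c$. For every width $M\ge\bar n^{1/(2\beta)}$, with the probability stated in Theorem 4.1,

$$\mathcal E_n\lesssim\Big(\frac{d\log^5d}{n}\Big)^{1-\frac1{2\beta}} .$$

The following benchmarks come from standard arguments. Let $\mathcal T$ be the class of teachers with $j^{-\beta}\le\mu_j\le(1+2^\beta)j^{-\beta}$ for all $j\le d$, and let $\xi\sim\mathcal N(0,1)$ be independent of $x$.

**Proposition 5.3.**

(a) For every estimator based on $n$ samples, there is a teacher in $\mathcal T$ for which its excess risk is at least $c(d/n)^{1-1/(2\beta)}$ with probability at least $1/2$.

(b) Suppose the predictor lies in a space of functions of dimension at most $n$ that is chosen without the labels, as in every kernel method with a fixed kernel. If $n\le d^2/4$, its expected excess risk is at least $c$ for some teacher in $\mathcal T$.

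In the worst case over $\mathcal T$, no algorithm therefore improves on Corollary 5.2 by more than logarithmic factors. This includes SGD with larger learning rates or with several passes.

## 6 Concluding Remarks

The convolution form of the FSL survives feature learning in quadratic networks, and it holds along individual SGD runs. The network builds its forgetting kernel from the teacher's spectrum, and this makes one pass statistically near-optimal.

Several questions remain open. We do not describe the loss above the cap in Assumption 3.1, where noise may activate spurious neurons. We have not optimized the logarithms or treated batch-size schedules. Finally, the proof uses the Riccati structure, so other student activations and anisotropic inputs will need further ideas.

# Appendix

## A Proofs for Section 4

### A.1 Conventions and Concentration

We work in an eigenbasis of $\Lambda$. Define

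$$u_m=\min\{M^\beta,1+t_m/\ell\},\qquad\mathcal N_m=\sigma^2d\sum_{k<m}\mathcal K(t_m-t_k)\eta_k^2,\qquad\mathcal F_m=u_m^{-s}+\mathcal N_m .$$

Theorem 4.1 asserts that $\mathcal E_m\asymp\mathcal F_m$. Assumption 3.1 and $s<2$ give $t_n\le n$ and

$$d\eta_k\le\ell^{-3},\qquad d\sum_k\eta_k^2\le\ell^{-3},\qquad(d\eta_k)^2\le(1+t_n)^{-2}\le\mathcal F_m\le2.\tag{5}$$

Since $\mathcal K(a)\mathcal K(b)\le\mathcal K(a+b)$, we also have

$$\mathcal K(t_m-t_k)\,\mathcal F_k\le\mathcal F_m\qquad(k\le m).\tag{6}$$

When analyzing step $k$, we drop the index from $x_k,\eta_k$ and similar quantities. Both $\mathbb E_k$ and $\|\cdot\|_{L^p}$ are conditional on the past. Put $\alpha_k=\eta_kr_k/\sqrt2$ and $\sigma_k^2=\sigma^2+\mathcal E_k$. Then

$$\mathbb E_k\alpha=0,\qquad\mathbb E_k[\alpha xx^\top]=\eta(\Lambda-S_k),\qquad\mathbb E_k[\alpha^2\mid x]\ge\eta^2\sigma^2/2 .$$

Standard moment bounds for Gaussian quadratic forms give, for $p\ge2$,

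$$\|x^\top Ax\|_{L^p}\lesssim|\operatorname{tr}A|+p\|A\|_F\lesssim p\|A\|_*,\qquad\|\alpha\|_{L^p}\lesssim p\eta\sigma_k.\tag{7}$$

All moment bounds below follow from (7) and Hölder's inequality. We say that a scalar $Z_k$ has *size* $\zeta_k$ if $\|Z_k\|_{L^p}\lesssim p^4\zeta_k$ for all $p\ge2$.

"With high probability" (whp) means outside an event of probability $(dn)^{O(1)}e^{-\ell}$. We use $(dn)^{O(1)}$ such events. For large $C_0$, their union has probability at most $e^{-\ell/2}$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

**Lemma A.1.** Let $Z_0,\dots,Z_{n-1}$ be adapted symmetric matrices of dimension at most $d$, and let $v,b,a$ be deterministic.

(a) If $\sum_k\|\mathbb E_kZ_k^2\|\le v$ and $\big\|\|Z_k\|\big\|_{L^\ell}\le b$ almost surely, then whp all partial sums of $Z_k-\mathbb E_kZ_k$ have norm $O(\sqrt{\ell v}+\ell b)$.

(b) If the $Z_k$ are scalars of size $\zeta_k$ and $\sum_k\zeta_k^2\lesssim a^2/d$ almost surely, then whp all these partial sums are $o(a)$.

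*Proof.* The matrix Freedman inequality [22] concerns symmetric martingales of dimension $d$ with increments bounded by $R$ and predictable quadratic variation of norm at most $v$. It says that the norm ever exceeds $t$ with probability at most $2d\exp(-t^2/(2v+2Rt/3))$.

Apply it to the centered versions of $Z_k\mathbf 1\{\|Z_k\|\le eb\}$. By Markov's inequality, truncation changes $Z_k$ with probability at most $e^{-\ell}$, and changes its conditional mean by at most $be^{1-\ell}\le b/n$. This proves (a). In case (b), it gives the bound $O(\ell^5a/\sqrt d)=o(a)$. ∎

Several proofs below are inductions on $k$, in which a hypothesis at times up to $k$ bounds the moments of $Z_k$. Formally, Lemma A.1 is applied to $Z_k$ times the indicator that this hypothesis, and the conclusions of earlier results, hold up to time $k$. This indicator is predictable. The constant in each hypothesis will affect only $o(1)$ terms.

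### A.2 One-Step Estimates

**Lemma A.2.** Suppose $\mathcal E_k\lesssim1$. Fix $h\ge0$, evaluate $\Phi$ and $D$ at $(h,S_k)$, and let $V=V_h(S_k)$. Then whp $V_h(S_{k+1})\le V+Z_k$, where

$$\mathbb E_kZ_k\le-4\eta\operatorname{tr}(D^2\Phi)+Cd\eta^2\sigma_k^2(\mathcal K(h)+V),$$

and $Z_k$ has size

$$\eta\sigma_k\sqrt{V(\mathcal K(h)+V)}+d\eta^2\sigma_k^2(\mathcal K(h)+V).$$

*Proof.* Let $E=\alpha(xx^\top-I)$. By (5) and (7), whp $\|E\|\lesssim\ell^2d\eta=o(1)$, so we may assume $\|E\|\le1/2$.

The path $S(\theta)=(I+\theta E)S_k(I+\theta E)$, $\theta\in[0,1]$, satisfies $S'=AS+SA$ with $A=E(I+\theta E)^{-1}$. Here $A'=-A^2$, and $\|AY\|_F\le2\|EY\|_F$ for every $Y$. By (3), along this path

$$\Phi'=A\Phi+\Phi A-2h\Phi A\Phi,\qquad\|\Phi'\|_F\le4\|E\Phi\|_F .$$

Grönwall's inequality gives $\|E\Phi(\theta)\|_F\le e^2\|E\Phi(0)\|_F$. Differentiating again and using $\|hD\|\le1$,

$$|\langle D,\Phi''\rangle|\lesssim(\|AD\|_F+\|A\Phi\|_F)(\|A\Phi\|_F+\|\Phi'\|_F).$$

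The second derivative of $V_h$ along the path is $2\|\Phi'\|_F^2+2\langle D,\Phi''\rangle$. By Taylor's theorem we may therefore take

$$Z_k=\langle G,E\rangle+C(\|E\Phi\|_F^2+\|E\Lambda_h\|_F^2),\qquad G=2(I-h\Phi)D\Phi+2\Phi D(I-h\Phi).$$

By Lemma 4.2, $\mathbb E_k\langle G,E\rangle=\eta\dot V_h[\Lambda-S_k]\le-4\eta\operatorname{tr}(D^2\Phi)$. Moreover,

$$\|\Lambda_h\|_F^2\le\sum_j\min\{\mu_j,1/h\}^2\lesssim\mathcal K(h),\qquad\|\Phi\|_F^2\lesssim\mathcal K(h)+V,\qquad\|G\|_F\le4\sqrt V\,\|\Phi\|_F .$$

Finally, $\langle G,E\rangle$ has size $\eta\sigma_k\|G\|_F$, and $\|EY\|_F^2$ has size $d\eta^2\sigma_k^2\|Y\|_F^2$. ∎

Let $\pi_k=\prod_{i<k}(1-\alpha_i)^2$.

**Lemma A.3.** Whp, $\operatorname{tr}S_0\le e^{-\ell/2}$, and $\mathcal E_k\lesssim1$ and $\pi_k\in[1/2,2]$ for all $k\le n$.

*Proof.* By (7), whp $\operatorname{tr}S_0\lesssim\ell de^{-\ell}$. This gives the first claim and $\mathcal E_0\le2\|\Lambda\|_F^2+2$.

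As long as $\mathcal E_k\le2\|\Lambda\|_F^2+3$, Lemma A.2 with $h=0$ bounds the increments of $\mathcal E_k$ by variables of mean at most $Cd\eta_k^2$ and size $\eta_k$. By (5) and Lemma A.1(b), $\mathcal E_{k+1}\le\mathcal E_0+o(1)$, which closes the induction. The same lemma gives $\sum_{i<k}\alpha_i=o(1)$ and $\sum_{i<k}\alpha_i^2=o(1)$, so $\log\pi_k=o(1)$. ∎

We next follow a resolvent at a growing scale. Fix a diagonal projection $\Pi$, a rate $\tau\in(0,1]$ and a number $\hat z_0>0$. Define

$$\hat z_{k+1}=(1+2\tau\eta_k)\hat z_k,\qquad z_k=\pi_k\hat z_k,\qquad R_k=(S_k/z_k+\Pi)^{-1}.$$

At step $k$, write $\tilde z_k=\pi_k\hat z_{k+1}$ and

$$R=(S_k/\tilde z_k+\Pi)^{-1},\qquad B=I-R\Pi=RS_k/\tilde z_k,\qquad a=Rx,\qquad b=Bx,$$

$$g_0=x^\top Bx,\qquad g_1=x^\top Rx,\qquad g_2=x^\top\Pi Bx .$$

From $R^{-1}\succeq\Pi$ we get $R\Pi R\preceq R$ and $\Pi R\Pi\preceq\Pi$. In particular $g_2\ge0$.

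**Lemma A.4.** Suppose $R_k$ exists. Then

$$R_k\preceq R\preceq(1+2\tau\eta)R_k,\qquad R\preceq R_k+2\tau\eta(R-R\Pi R),\tag{8}$$

$$\mathbb E_k[-\alpha(ab^\top+ba^\top)]=\eta\,(2\tilde z_kBB^\top-R\Lambda-\Lambda R+2R\Lambda\Pi R).\tag{9}$$

If $|\alpha|(1+|g_0|+g_1+g_2)\le1/20$, then $R_{k+1}$ exists and

$$R_{k+1}=R-(\alpha+\vartheta)(ab^\top+ba^\top)+\chi\alpha^2(g_1bb^\top-g_2aa^\top),\tag{10}$$

for scalars $\chi\in[1/2,2]$ and $|\vartheta|\lesssim\alpha^2(1+|g_0|+g_2)$.

*Proof.* Let $\bar S=S_k/\tilde z_k$. Then $R_k^{-1}=R^{-1}+2\tau\eta\bar S$ and $R\bar SR=R-R\Pi R$. So (8) follows from monotonicity and convexity of the matrix inverse. Equation (9) follows from $\mathbb E_k[\alpha xx^\top]=\eta(\Lambda-S_k)$.

Put $\hat\alpha=\alpha/(1-\alpha)$. By (2),

$$S_{k+1}/z_{k+1}=(I+\hat\alpha xx^\top)\bar S(I+\hat\alpha xx^\top).$$

This is a rank-two update of $\bar S$ in the vectors $x$ and $\bar Sx$, which $R$ maps to $a$ and $b$. Since $\bar SR\bar S-\bar S=-\Pi B$, the $2\times2$ matrix inverted in Woodbury's formula is, for $\alpha\ne0$,

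$$\begin{pmatrix}g_1&\hat\alpha^{-1}+g_0\\ \hat\alpha^{-1}+g_0&-g_2\end{pmatrix}.$$

It is invertible under the smallness condition, and

$$R_{k+1}=R-\frac{\hat\alpha(1+\hat\alpha g_0)(ab^\top+ba^\top)+\hat\alpha^2(g_2aa^\top-g_1bb^\top)}{(1+\hat\alpha g_0)^2+\hat\alpha^2g_1g_2}.$$

Expanding the scalar coefficients gives (10). ∎

When $\Pi=I$, each $|g_i|$ is at most $|x|^2$, so the smallness condition holds whp. In this case we write $F_k=I-R_k=S_k(S_k+z_kI)^{-1}$ and $F=B=I-R$. Then $g_0=g_2=x^\top Fx$.

### A.3 Weak Features Stay Unlearned

**Proposition A.5.** Fix $m\le n$ and put $J=u_m^{1/\beta}$. Take $\Pi=I$, $\hat z_0=e^{-\ell/2}$ and $\tau=\frac18(1+t_m/\ell)^{-1}$. Whp, for all $k\le m$,

$$z_k\le2e^{-\ell/4},\qquad\operatorname{tr}F_k\lesssim J .$$

*Proof.* The first bound follows from $2\tau t_m\le\ell/4$. Since $\operatorname{tr}F_k\le\operatorname{rank}S_k\le M$, it remains to show $\operatorname{tr}F_k\lesssim\tau^{-1/\beta}$.

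Let $P$ project onto the coordinates with $\mu_j\le\tau$. Choose $J'\asymp\tau^{-1/\beta}$ with $J'\ge\max\{1,\operatorname{rank}(I-P)\}$. Put $\varphi_k=\operatorname{tr}(PF_k)$, so that $\operatorname{tr}F_k\le J'+\varphi_k$. Lemma A.3 gives $\varphi_0\le1$. We show by induction that $\varphi_k\le2J'$.

With $\epsilon=2\tau\eta$, we have $F_k-F=\epsilon RF(I+\epsilon F)^{-1}\succeq\epsilon RF-\epsilon^2F$. Together with (10), this gives

$$\varphi_{k+1}\le\varphi_k+\big[2\alpha\,a^\top Pb-2\tau\eta\operatorname{tr}(PRF)\big]+\big[C\alpha^2(1+g_2)|x|^2+4\eta^2\operatorname{tr}F\big].$$

Let $\Gamma=P(\tau I-\Lambda)\succeq0$, so that $\Lambda-\tau I\succeq-\Gamma$. By (9), the mean of the first bracket is at most

$$
\begin{aligned}
2\eta\operatorname{tr}\big(PR(\Lambda-\tau I)F\big)&=-2\eta\operatorname{tr}(\Gamma F)-2\eta\operatorname{tr}\big((\Lambda-\tau I)FPF\big)\\
&\le-2\eta\operatorname{tr}\big(\Gamma(F-FPF)\big)\le0 .
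\end{aligned}
$$

The first bracket has size $\eta J'$, because $\|RPF\|_*\le\operatorname{tr}F\le3J'$. The second has size $d\eta^2J'$. By (5) and Lemma A.1(b), $\varphi_{k+1}\le1+o(J')\le2J'$. ∎

### A.4 Strong Features Are Learned and Retained

Let $\bar M=\min\{M,d\}$, $\rho=d/\bar M$ and $\bar W=e^{\ell/2}W_0$. Let $\Omega_0$ be the event on which both of the following hold:

- $\|\bar W\|\le3\sqrt\rho$;
- $|\bar W^\top v|\ge|v|/4$ for all $v$ supported on the first $\min\{d,\lfloor M/4\rfloor\}$ coordinates.

For a standard Gaussian $M\times j$ matrix, the largest singular value exceeds $\sqrt M+\sqrt j+t$ with probability at most $e^{-t^2/2}$. If $j\le M$, the same bound holds for the smallest singular value to fall below $\sqrt M-\sqrt j-t$ [23]. Hence $\mathbb P(\Omega_0)\ge1-2e^{-M/32}$.

**Proposition A.6.** There is a constant $C_1\ge1$ with the following property. Fix $m\le n$ and $\tau\in(0,1]$ such that $\tau t_m\ge\ell$ and $\#\{j:\mu_j>\tau\}\le M/4$. On $\Omega_0$, whp,

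$$\Lambda\preceq C_1(S_m+\tau I).$$

*Proof.* Let $\Pi$ project onto the coordinates with $\mu_j\le\tau$, and let $U=I-\Pi$. Choose $\hat z_0$ so that $\hat z_m=\tau$. Then $\hat z_0\le e^{-\tau t_m}\le e^{-\ell}$. Telescoping $2\tau\eta_k\hat z_k=\hat z_{k+1}-\hat z_k$ gives

$$\sum_{k<m}\eta_k\tilde z_k\le3,\qquad\tilde z_k\le2\tau.\tag{11}$$

On $\Omega_0$, every $v$ satisfies $|Uv|\le4|\bar W^\top v|+12\sqrt\rho\,|\Pi v|$. Since $S_0/z_0\succeq\bar W\bar W^\top$, the matrix $R_0$ exists and $\|R_0\|\lesssim\rho$.

**Step 1: weights.** We use diagonal weights defined backward from an end time $m'$ by

$$\Theta_k=\big(I-\eta_k(\Lambda-\tau I)\big)\Theta_{k+1}.$$

There are two kinds of terminal condition:

- Type I: any $m'\le m$, with $\Theta_{m'}=\rho^{-1/2}U$.
- Type II: $m'=m$, with $\Theta_m=(\Lambda\mathbf 1\{\Lambda\ge2\tau\}/\tau)^{1/2}$.

Put $\delta_k=1+\|\Theta_{k+1}\|$. We claim that both types satisfy

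$$\|\Theta_0\|^2\le\rho^{-1},\qquad\sum_k\eta_k\tilde z_k\Theta_{k+1}^2\preceq CI,\qquad d\sum_k\eta_k^2\delta_k^2\lesssim\ell^{-3},\qquad d\eta_k\delta_k\lesssim\ell^{-4}.\tag{12}$$

For Type I, the first two bounds follow from $\Theta_k^2\preceq\rho^{-1}I$ and (11). For Type II, the nonzero entries of $\Theta_k^2$ are at most $(\mu_j/\tau)e^{-\mu_j(t_m-t_k)}$. This gives $\|\Theta_0\|^2\le2e^{-2\ell}\le\rho^{-1}$. It also gives the second bound, since $\sum_k\eta_k\mu_je^{-\mu_j(t_m-t_{k+1})}\lesssim1$.

For both types, $\delta_k^2\lesssim1+[\tau(1+t_m-t_{k+1})]^{-1}$. Since $1\le1/\tau\le t_m/\ell$, we get $\delta_k\lesssim t_m/\ell$ and

$$\sum_k\eta_k\delta_k^2\lesssim t_m+\tau^{-1}\log(2+t_m)\lesssim t_m .$$

The last two bounds in (12) now follow from the cap on the learning rate.

Let $Y_k=\Theta_kR_k\Theta_k$. We prove by induction on $k$ that $R_k$ exists and that $\|Y_k\|\le C_2$ for all these weight sequences at once. By (12), $\|Y_0\|\lesssim1$.

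**Step 2: fluctuations.** Assume the claim up to time $k$. Type I with $m'=k$ gives $\|UR_kU\|\lesssim\rho$. Since $\Pi R\Pi\preceq\Pi$ and $\operatorname{rank}U\le\bar M$, we obtain

$$\|R\|\lesssim\rho,\qquad\operatorname{tr}R\lesssim d .$$

The matrix $B$ has rank at most $\bar M$, and $\|B\|\le1+\|R\|^{1/2}\lesssim\sqrt\rho$. By (7), the variable

$$\gamma=\sqrt\rho\,(1+|g_0|+g_2)+g_1$$

therefore satisfies $\|\gamma\|_{L^p}\lesssim pd$. So whp $|\alpha|\gamma=o(1)$, and (10) applies.

Write $\Theta=\Theta_{k+1}$ and $\delta=\delta_k$. By (8), $\|\Theta R\Theta\|\le2\|Y_k\|$, and hence $\|\Theta R\|^2\lesssim\rho$. Since $\Theta\Pi=0$,

$$\Theta BB^\top\Theta=\Theta^2+\Theta R\Pi R\Theta\preceq\Theta^2+2\|Y_k\|I.\tag{13}$$

Thus $\hat a=\rho^{-1/2}\Theta a$ and $\hat b=\delta^{-1}\Theta b$ are centered Gaussian vectors with covariance at most $CU$. By (10), $Y_{k+1}\preceq\Theta R\Theta+Z'_k+Z''_k$, where

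$$Z_k'=-\alpha\delta\sqrt\rho\,(\hat a\hat b^\top+\hat b\hat a^\top),\qquad Z_k''=C\alpha^2\delta^2\gamma\,(\hat a\hat a^\top+\hat b\hat b^\top).$$

Testing against a fixed unit vector, and using $\rho\bar M=d$ and (12), gives

$$\|\mathbb E_k(Z'_k)^2\|+\|\mathbb E_kZ''_k\|\lesssim d\eta^2\delta^2,\qquad\|\mathbb E_k(Z''_k)^2\|\lesssim\eta^4\delta^4d^2\bar M\lesssim d\eta^2\delta^2 .$$

The operator norms satisfy

$$\big\|\|Z'_k\|\big\|_{L^\ell}\lesssim\ell^2d\eta\delta\lesssim\ell^{-2},\qquad\big\|\|Z''_k\|\big\|_{L^\ell}\lesssim\ell^4(d\eta\delta)^2\lesssim\ell^{-4}.$$

Apply Lemma A.1(a) with $v\lesssim\ell^{-3}$ and $b\lesssim\ell^{-2}$. Whp, all partial sums of $Z_k'-\mathbb E_kZ_k'+Z_k''$ have norm $o(1)$.

**Step 3: drift.** Put $\tilde\Lambda=\Lambda-\tau I$. By (8), (9) and $\Lambda\Pi\preceq\tau\Pi$, the terms containing $R\Pi R$ cancel:

$$\Theta R\Theta+\mathbb E_kZ'_k\preceq\Theta\big[R_k-\eta(\tilde\Lambda R+R\tilde\Lambda)+2\eta\tilde z_kBB^\top\big]\Theta .$$

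We have $Y_k=(I-\eta\tilde\Lambda)\Theta R_k\Theta(I-\eta\tilde\Lambda)$, and (8) gives $\|\Theta(R-R_k)\Theta\|=O(\eta)$. With (13), the right-hand side is therefore at most

$$Y_k+2\eta\tilde z_k(\Theta^2+2\|Y_k\|I)+O(\eta^2)I .$$

Summing over steps and using (12),

$$\|Y_{k+1}\|\le C+4\sum_{i\le k}\eta_i\tilde z_i\|Y_i\|+o(1),$$

where $C$ does not depend on $C_2$. By (11) and Grönwall's inequality, $\|Y_{k+1}\|\le(C+1)e^{12}$. Taking this value as $C_2$ closes the induction.

For Type II, $\|Y_m\|\le C_2$ means $\Theta_m^2\preceq C_2R_m^{-1}$. Since $z_m\ge\tau/2$, this gives $\Lambda\mathbf 1\{\Lambda\ge2\tau\}\preceq C_2(2S_m+\tau I)$. The rest of $\Lambda$ is at most $2\tau I$. ∎

### A.5 Proof of Theorem 4.1: Upper Bound

Work on $\Omega_0$. We prove $\mathcal E_m\le C_*\mathcal F_m$ by induction on $m$. Write $u=u_m$, $J=u^{1/\beta}$ and $\mathcal K_k=\mathcal K(t_m-t_k)$. The induction hypothesis, (5) and (6) give

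$$d\sum_{k<m}\eta_k^2\sigma_k^2\mathcal K_k\le\mathcal N_m+C_*\ell^{-3}\mathcal F_m\le2\mathcal F_m.\tag{14}$$

Since $u\le M^\beta$, there is a constant $C_3\ge4$ such that $\#\{j:\mu_j>C_3/u\}\le M/4$. If $u\le C_3$, then $\mathcal F_m\gtrsim1$ and Lemma A.3 proves the claim. So assume $u>C_3$.

Let $k_0$ be the first index with $t_m-t_{k_0}\le u$. Since $t_m\ge\ell(u-1)$, we have

$$t_m-t_{k_0}\ge u/2,\qquad t_{k_0}\ge\ell u/2 .$$

Proposition A.6 thus applies at every $k\in[k_0,m]$ with $\tau=C_3/u$. The function $\lambda\mapsto\lambda/(1+h\lambda)$ is operator monotone, concave and 1-Lipschitz on $[0,\infty)$. Consequently, at each such $S_k$ and for every $h\ge0$,

$$\Lambda_h\preceq C_1(\Phi+\tau I).\tag{15}$$

Set

$$\kappa=\frac2{1+C_1}\le1,\qquad h_k=\kappa(t_m-t_k),\qquad \mathcal V_k=V_{h_k}(S_k).$$

Then $\mathcal V_m=\mathcal E_m$ and $\mathcal K(h_{k+1})\asymp\mathcal K_k$.

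**Starting value.** Take $F_k$ and $z_k$ from Proposition A.5. At $h=h_{k_0}\asymp u$ we have $z_{k_0}\le1/h$, so $h\Phi\preceq F_{k_0}$. Hence $\|\Phi\|_F^2\le h^{-2}\operatorname{tr}F_{k_0}\lesssim u^{-2}J=u^{-s}$. It follows that $\mathcal V_{k_0}\lesssim u^{-s}$.

**One step.** Evaluate $\Phi$, $\Lambda_h$ and $D$ at $(h_{k+1},S_k)$, and put $\tilde V=V_{h_{k+1}}(S_k)$. We have

$$\partial_hD=-(\Phi^2-\Lambda_h^2),\qquad\partial_h^2D=2(\Phi^3-\Lambda_h^3).$$

Since $\|S_k\|+\|\Lambda\|\lesssim1$, these formulas give $|\partial_hV_h|+|\partial_h^2V_h|\lesssim V_h$ for all $h$. In particular $\tilde V\le2\mathcal V_k$. Taylor's theorem at $h_{k+1}$, Lemma 4.2 and (15) give

$$
\begin{aligned}
\tilde V&\le\mathcal V_k+2\kappa\eta\operatorname{tr}\big(D^2(\Phi+\Lambda_h)\big)+C\eta^2\mathcal V_k\\
&\le\mathcal V_k+4\eta\operatorname{tr}(D^2\Phi)+(8\tau\eta+C\eta^2)\mathcal V_k .
\end{aligned}
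$$

Now apply Lemma A.2 at $h_{k+1}$. The terms $\pm4\eta\operatorname{tr}(D^2\Phi)$ cancel, leaving

$$\mathcal V_{k+1}\le(1+8\tau\eta_k+Cd\eta_k^2)\,\mathcal V_k+Cd\eta_k^2\sigma_k^2\mathcal K_k+(Z_k-\mathbb E_kZ_k).\tag{16}$$

**Summation.** As long as $\mathcal V_k\le C_*\mathcal F_m$, the variable $Z_k$ has size

$$\zeta_k=\sqrt{\mathcal F_m\omega_k/d}+\omega_k,\qquad\omega_k:=d\eta_k^2\sigma_k^2(\mathcal K_k+\mathcal F_m).\tag{17}$$

By (5) and (14), $\sum_k\omega_k\lesssim\mathcal F_m$ and $\omega_k\lesssim d\eta_k^2\le\mathcal F_m/d$. Thus $\sum_k\zeta_k^2\lesssim\mathcal F_m^2/d$. By Lemma A.1(b), the martingale partial sums in (16) are $o(\mathcal F_m)$.

Also $\sum_{k_0\le k<m}\tau\eta_k\le C_3$. Grönwall's inequality and (14) therefore bound $\mathcal V_{k+1}$ by $C\mathcal F_m$, with $C$ independent of $C_*$. Choosing $C_*\ge C$ gives

$$\mathcal V_k\le C_*\mathcal F_m\qquad(k_0\le k\le m).\tag{18}$$

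The case $k=m$ completes the induction. ∎

### A.6 Proof of Theorem 4.1: Lower Bound

Keep the notation above, with $R_k$, $F_k$ and $z_k$ as in Proposition A.5. By Assumption 3.1, $1\le J\le c_0N\le c_0d$.

**The first two terms.** Each eigenvalue of $S_m$ above $z_m$ contributes at least $1/2$ to $\operatorname{tr}F_m$, so there are at most $CJ$ of them. Also $z_m\le2e^{-\ell/4}\le\mu_N/2$. For small $c_0$, the Hoffman–Wielandt inequality gives

$$\mathcal E_m\ge\frac14\sum_{CJ<j\le N}\mu_j^2\gtrsim J^{1-2\beta}=u^{-s}.\tag{19}$$

If $u\le C_3$, this proves the claim, because $\mathcal F_m\le2$. Assume from now on that $u>C_3$.

**A weighted measure of misalignment.** For $k_0\le k\le m$, define

$$\Psi_m=\Lambda^2,\qquad\Psi_k=(I-2\eta_k\Lambda)\Psi_{k+1},\qquad H_k=\operatorname{tr}(\Psi_kR_k).$$

With $w=t_m-t_k\le u$, the $j$-th entry of $\Psi_k$ lies between $\mu_j^2e^{-3\mu_jw}$ and $\mu_j^2e^{-2\mu_jw}$. Hence $\Psi_k\preceq\Lambda_{h_k}^2$. Summing over $j\asymp(1+w)^{1/\beta}$, a range that lies below $N$, shows that $\operatorname{tr}\Psi_k\asymp\mathcal K_k$.

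We claim that

$$H_k\le4\mathcal V_k+2z_k\operatorname{tr}\Lambda=4\mathcal V_k+o(\mathcal F_m).\tag{20}$$

Let $(\lambda_i,v_i)$ be the eigenpairs of $S_k$. Put

$$p_{ij}=\langle v_i,e_j\rangle^2,\qquad\phi_i=\frac{\lambda_i}{1+h_k\lambda_i},\qquad\nu_j=\frac{\mu_j}{1+h_k\mu_j}.$$

Then

$$\mathcal V_k=\sum_{i,j}p_{ij}(\phi_i-\nu_j)^2,\qquad H_k\le\sum_{i,j}p_{ij}\,\frac{\nu_j^2z_k}{\lambda_i+z_k}.$$

If $\phi_i\le\nu_j/2$, the last fraction is at most $4(\phi_i-\nu_j)^2$. Otherwise $\lambda_i>\nu_j/2$, and the fraction is at most $2z_k\mu_j$. This proves (20). By (18), $H_k\lesssim\mathcal F_m$.

**One step.** Write $\Psi=\Psi_{k+1}$, and note that $\operatorname{tr}(\Psi R)\le2H_k$. By (10), $H_{k+1}\ge\operatorname{tr}(\Psi R)+Z_k$, where now

$$Z_k=-2\alpha\,a^\top\Psi b+\tfrac12\alpha^2g_1\,b^\top\Psi b-C\alpha^2(1+g_2)(a^\top\Psi a+b^\top\Psi b).$$

We bound the means of the three terms.

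1. By (9), the first has mean at least $-2\eta\operatorname{tr}(\Psi\Lambda R)$. Adding $\operatorname{tr}(\Psi R)$ gives $\operatorname{tr}(\Psi_kR)$, which is at least $H_k$ by (8).

2. For $A,A'\succeq0$, we have $\mathbb E[x^\top Ax\cdot x^\top A'x]\ge\operatorname{tr}A\operatorname{tr}A'$. So the second has mean at least $\frac14\eta^2\sigma^2\operatorname{tr}(R)\operatorname{tr}(\Psi F^2)$. Here $\operatorname{tr}R\ge d-CJ\ge d/2$ and $F^2\succeq I-2R$. The mean is therefore at least $\frac18d\eta^2\sigma^2(\operatorname{tr}\Psi-4H_k)$.

3. The third has mean at least $-C\eta^2\sigma_k^2(1+\operatorname{tr}F)\operatorname{tr}\Psi\ge-Cc_0\,d\eta^2\sigma_k^2\mathcal K_k$.

Together these give

$$H_{k+1}\ge H_k+d\eta_k^2\big(c\sigma^2\mathcal K_k-Cc_0\sigma_k^2\mathcal K_k-C\mathcal F_m\big)+(Z_k-\mathbb E_kZ_k).\tag{21}$$

To control the fluctuations, note that $a^\top\Psi b=x^\top R\Psi Fx$ and

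$$|\operatorname{tr}(R\Psi F)|\le\operatorname{tr}(\Psi R)\lesssim\mathcal F_m,\qquad\|R\Psi F\|_F^2\le\|\Psi\|\operatorname{tr}(\Psi R)\lesssim\mathcal K_k\mathcal F_m .$$

So $Z_k$ again has the size (17), and the martingale sum in (21) is $o(\mathcal F_m)$.

**Summation.** The steps $k<k_0$ contribute at most $\ell^{-3}\mathcal K(u)=o(\mathcal F_m)$ to $\mathcal N_m$. Sum (21) over $k_0\le k<m$, and use $H_{k_0}\ge0$, (14) and (20). This gives

$$4\mathcal E_m\ge c\,\mathcal N_m-(Cc_0+o(1))\,\mathcal F_m .$$

Adding (19) and taking $c_0$ small yields $\mathcal E_m\gtrsim\mathcal F_m$. A union bound over $m$ completes the proof of Theorem 4.1. ∎

## B Proofs for Section 5

### B.1 Theorem 5.1, the Optimal Allocations and Corollary 5.2

With $y=1-k/n$, the schedule (4) has $t_n-t_k\asymp Ty^{p+1}$. Comparing the sum with an integral and substituting $w=Ty^{p+1}$,

$$\mathcal N_n\asymp\frac{\sigma^2dT^2}{n}\int_0^1y^{2p}\,\mathcal K(Ty^{p+1})\,dy\asymp\frac{\sigma^2d}{n}\,T^{\frac1{p+1}}\int_0^Tw^{\frac p{p+1}}\,\mathcal K(w)\,dw .$$

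For $w\ge1$, the last integrand is of order $w^{-1+1/\beta-1/(p+1)}$. The integral is therefore of order $1$, $\log T$ or $T^{1/\beta-1/(p+1)}$, according as $\beta>p+1$, $\beta=p+1$ or $\beta<p+1$. This proves Theorem 5.1.

Balancing $T^{-s}$ with $T^{1/q}/\bar n$ gives $T_{\rm opt}=\bar n^{1/(s+1/q)}$. Since $s+1/q\ge2$, we have $T_{\rm opt}\le\bar n^{1/2}\le d^\beta$. The choice $T=c\,\ell^{-3/2}T_{\rm opt}$ satisfies Assumption 3.1 for small $c$, because

$$d(1+t_n)\max_k\eta_k\lesssim T^2/\bar n\le c^2\ell^{-3},\qquad(1+t_n/\ell)^{1/\beta}=o(d).$$

This gives the data-optimal law. Balancing $M^{-s\beta}$ with $\bar n^{-sq/(sq+1)}$ under $\bar nM=\bar C$ gives the compute-optimal law.

If $p>\beta-1$, then $q=\beta$ and $T=c(\bar n/\ell^3)^{1/2}$. Each term in Theorem 5.1 is then $O((\ell^5/\bar n)^{s/2})$, which proves Corollary 5.2. ∎

### B.2 Proposition 5.3

(a) Let $J=\max\{1,\lfloor\bar n^{1/(2\beta)}/2\rfloor\}$, so that $J\le d/2$. By the metric entropy of the Grassmannian [24], there are at least $e^{cJd}$ orthogonal projections of rank $J$ with pairwise distances $\|P-P'\|_F^2\ge cJ$. For a small constant $\epsilon\le1$, put

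$$\Lambda_P=\operatorname{diag}(j^{-\beta})+\epsilon J^{-\beta}P .$$

By Weyl's inequalities, $j^{-\beta}\le\mu_j(\Lambda_P)\le j^{-\beta}+J^{-\beta}$, and $\mu_j(\Lambda_P)\le(j-J)^{-\beta}$ for $j>2J$. Hence $\Lambda_P\in\mathcal T$.

The Kullback–Leibler divergence between two of the sample distributions is

$$\frac n2\|\Lambda_P-\Lambda_{P'}\|_F^2\le n\epsilon^2J^{1-2\beta}\lesssim\epsilon^2Jd .$$

The regression functions are separated by at least $c\epsilon^2J^{1-2\beta}\asymp\epsilon^2(d/n)^{1-1/(2\beta)}$ in squared $L^2$ distance. Fano's inequality proves the claim for small $\epsilon$.

(b) We use the usual dimension argument; see, for example, [25]. Take $\Lambda=O\operatorname{diag}(j^{-\beta})O^\top$ with $O$ Haar distributed. Its traceless part $\Lambda^\circ$ satisfies $\|\Lambda^\circ\|_F\gtrsim1$. The orthogonal group acts irreducibly on the traceless symmetric matrices, so $\Lambda^\circ$ has isotropic second moment on this space. The dimension of the space is $d'=d(d+1)/2-1$.

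Project the predictor onto the functions $\langle X,A\rangle$ with $\operatorname{tr}A=0$. The result lies in a subspace of dimension at most $n$ that is independent of $O$. The excess risk, averaged over $O$, is therefore at least $(1-n/d')\|\Lambda^\circ\|_F^2\gtrsim1$. ∎
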